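\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kST}{\hat{\kappa}_n^{\mathrm{ST}}}
\newcommand{\kML}{\hat{\kappa}_n^{\mathrm{ML}}}

\title{Bipolar or Girdle?\\ Stein's Method of Moments on High-Dimensional Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To fit a Watson distribution one has to decide on the sign of its concentration. The Stein estimator of Fischer, Gaunt and Swan does so by comparing two least-squares residuals. We determine when this decision is correct if the dimension $d$ and the sample size $n$ satisfy $d/n\to\gamma\in(0,1)$. Apart from an explicit set of axes, the residual rule finds the sign down to the information-theoretic threshold. Maximum likelihood does not: on an interval of detectable bipolar distributions it reports a girdle with probability tending to one. The exceptional axes are caused by the deletion of one redundant test function, and disappear when it is restored. Below the threshold, the residual rule is governed by two independent Tracy-Widom variables.
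\end{abstract}

\section{Introduction}

Axial data are points of the sphere $\mathcal{S}^{d-1}\subset\mathbb{R}^d$ for which $x$ and $-x$ carry the same meaning. They have a long history in the earth sciences, where $d=3$, and now also occur in machine learning, where $d$ is large; see \cite{mardiajupp,srakarp}. The basic model for such data is the \emph{Watson distribution} $W(\mu,\kappa)$, with density
\begin{align*}
p_\theta(x)\propto\exp\big(\kappa(\mu^\top x)^2\big),\quad x\in\mathcal{S}^{d-1},
\end{align*}
where $\theta=(\mu,\kappa)\in\mathcal{S}^{d-1}\times\mathbb{R}$. For $\kappa>0$ it is \emph{bipolar} and favours the points $\pm\mu$. For $\kappa<0$ it is a \emph{girdle} and favours the equator $\mu^\perp$. Accordingly, the axis is estimated by the first or by the last eigenvector of the scatter matrix. An error in the sign of $\kappa$ therefore changes the shape of the fitted distribution and turns its axis by a right angle.

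The maximum likelihood estimator (MLE) fits both cases and keeps the one with the larger likelihood \cite{srakarp}. Explicit alternatives are provided by score matching \cite{mkl} and by Stein's method of moments \cite{ebner}, which Fischer, Gaunt and Swan \cite{fgs} developed for the sphere. We recall their approach. The Stein operator of $W(\mu,\kappa)$ is
\begin{align*}
\mathcal{A}_\theta f(x)=\Delta_{\mathcal S}f(x)+2\kappa(\mu^\top x)\,\mu^\top(I_d-xx^\top)\nabla f(x),
\end{align*}
where $\Delta_{\mathcal S}$ is the Laplace-Beltrami operator, and $\E[\mathcal{A}_\theta f(X)]=0$ for $X\sim W(\mu,\kappa)$ and smooth $f$. On the entries of $xx^\top$ it gives
\begin{align}\label{operator}
\mathcal{A}_\theta(xx^\top)=2I_d-2d\,xx^\top+2\kappa(\mu^\top x)\big(\mu x^\top+x\mu^\top-2(\mu^\top x)xx^\top\big).
\end{align}
One averages \eqref{operator} over the sample, substitutes each of the two extreme eigenvectors for $\mu$, and solves for $\kappa$ by least squares. The choice between the two solutions is made by comparing their residuals.

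This last step looks like a mere substitute for the likelihood comparison, and it plays no role in the fixed-dimensional efficiency theory of \cite{fgs,nagaiyano}. Yet it matters already in moderate dimension. For $d=20$, $n=100$ and $\kappa=5$, the biases reported in \cite[Table 3]{fgs} are $-13.3$ for the MLE and $-9.01$ for the Stein estimator, so that both estimators are negative on average.

In this paper we ask when the residual rule finds the correct sign, and how it compares with the likelihood. We let $d/n\to\gamma\in(0,1)$ and measure the concentration by
\begin{align*}
\beta_n=\frac{2\kappa}{d-2\kappa}\quad\text{if }\kappa<\frac d2,\qquad \beta_n=\infty\quad\text{otherwise}.
\end{align*}
Then $\beta_n\in(-1,\infty]$ has the sign of $\kappa$. Suppose that $\beta_n\to\beta$. No procedure can reliably distinguish the two signs when $|\beta|<\sqrt\gamma$. We prove that the residual rule succeeds for all $|\beta|>\sqrt\gamma$, under a necessary and sufficient condition on the axis which a small change of the test function removes. In contrast, the MLE has the wrong sign with probability tending to one for $\sqrt\gamma<\beta<\beta^{\mathrm{ML}}(\gamma)$, where $\beta^{\mathrm{ML}}(\gamma)\to\infty$ as $\gamma\to1$. For instance, at $\kappa=d/4$ the residual rule succeeds for every limiting ratio $n/d>1$, whereas the MLE needs a ratio above approximately $4.5$.

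The reason is the quartic term in \eqref{operator}. Under uniformity, the spectrum of the rescaled scatter matrix fills the interval $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. The quartic term makes the residual rule measure the two extreme eigenvalues from the midpoint $1+\gamma$ of this interval, and not from the population value $1$. We show that this centring is accurate even below the scale $n^{-2/3}$ on which those eigenvalues fluctuate.

We briefly discuss related work. The number $\sqrt\gamma$ is the Baik-Ben Arous-P\'ech\'e threshold of the spiked covariance model \cite{bbp,baiksilverstein,paul}, and its optimality for detecting a Gaussian spike is known \cite{omh,pwbm}. For the Watson model, tests of uniformity based on extreme eigenvalues are analysed in fixed dimension in \cite{cpv20}. High-dimensional detection rates are found in \cite{cpv22,jiangpham}, and the threshold of the packing test in \cite{pham}. These works concern the detection of non-uniformity. To our knowledge, the sign chosen by the Stein estimator or by the MLE has not been studied in growing dimension. Our main task is to control the Stein residuals, which depend on fourth moments of the sample and are not functions of its spectrum.

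Section \ref{section_stein} treats the Stein estimator and Section \ref{section_ml} the MLE. Section \ref{section_weak} deals with concentrations near and below the threshold. All proofs are in Appendix \ref{appendix}.

\section{Stein estimator}\label{section_stein}

Let $X_1,\ldots,X_n\sim W(\mu,\kappa)$ be i.i.d., with $n>d$, and let $\mathbf X$ be the matrix with rows $X_i^\top$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. Let $\ell_+$ and $\ell_-$ be the largest and the smallest eigenvalue of
\begin{align*}
M=\frac dn\sum_{i=1}^nX_iX_i^\top,
\end{align*}
with unit eigenvectors $u_+$ and $u_-$. Almost surely these eigenvalues are simple and positive. For $\bullet\in\{+,-\}$ we define
\begin{align*}
v_\bullet=\frac{\mathbf Xu_\bullet}{\|\mathbf Xu_\bullet\|}\in\mathbb{R}^n,\qquad
T_\bullet=\sum_{i=1}^n v_{\bullet,i}^2X_iX_i^\top,\qquad H_\bullet=u_\bullet u_\bullet^\top-T_\bullet.
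\end{align*}
The matrix $T_\bullet$ is positive semidefinite with trace one, so $\tr H_\bullet=0$ and $\|H_\bullet\|_*\le2$. At the parameter value $(u_\bullet,k)$, the sample mean of \eqref{operator} equals
\begin{align}\label{residual}
\frac{4k\ell_\bullet}{d}H_\bullet-2(M-I_d).
\end{align}

The least-squares problem depends on which entries of $xx^\top$ are listed in the test function. To cover several choices at once, take $\omega\in[-1,1]^d$ and define a positive semidefinite form on symmetric matrices by
\begin{align*}
[A,B]=\tr(AB)+\sum_{j=1}^d\omega_jA_{jj}B_{jj}.
\end{align*}
Up to a constant factor, $\omega=0$ corresponds to the test function $\mathrm{vec}(xx^\top)$ and $\omega=(1,\ldots,1)$ to $\mathrm{vech}(xx^\top)$. The choice in \cite{fgs} is $\mathrm{vech}'(xx^\top)$, from which the entry $x_d^2$ has been deleted; it corresponds to $\omega=(1,\ldots,1,-1)$. Put
\begin{align*}
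\hat\kappa_\bullet=\frac{d\,[H_\bullet,M-I_d]}{2\ell_\bullet[H_\bullet,H_\bullet]},\qquad
s_\bullet=\frac{[H_\bullet,M-I_d]}{[H_\bullet,H_\bullet]^{1/2}}.
\end{align*}
The squared length of \eqref{residual} is minimal at $k=\hat\kappa_\bullet$, where it equals $4[M-I_d,M-I_d]-4s_\bullet^2$.

A candidate $\hat\kappa_\bullet$ is \emph{eligible} if it has the sign $\bullet$. The Stein estimator $\kST$ is the eligible candidate with the smaller residual, and it does not exist if neither is eligible. Hence, if $s_+>0$ or $s_-<0$, and there is no tie, then
\begin{align}\label{rule}
\sgn\kST=\sgn(s_++s_-).
\end{align}
Any event concerning the sign of $\kST$ is understood to include its existence. From now on $d$, $\kappa$, $\mu$ and $\omega$ depend on $n$.

\begin{Assumption}\label{assumption}
As $n\to\infty$,
\begin{align*}
\gamma_n=\frac dn\to\gamma\in(0,1),\qquad \beta_n\to\beta\in[-1,\infty],\qquad q_n=\sum_{j=1}^d\omega_j\mu_j^4\to q\in[-1,1].
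\end{align*}
If $\beta\in\{-1,\infty\}$, then $q>-1$.
\end{Assumption}

No bound is imposed on the growth of $|\kappa|$. The value $\beta=-1$ means that $\kappa/d\to-\infty$, and $\beta=\infty$ means that $\liminf\kappa/d\ge1/2$.

\begin{Theorem}\label{theorem_limits}
Suppose Assumption \ref{assumption} holds.
\begin{enumerate}
\item[(i)] Let $\beta<\infty$. If $\bullet\beta\le\sqrt\gamma$, then $s_\bullet\to\bullet2\sqrt\gamma$ in probability. If $\bullet\beta>\sqrt\gamma$, then, in probability,
\begin{align*}
s_\bullet\longrightarrow s(\beta,q)=\frac{\beta+\gamma/\beta+q\beta c}{\sqrt{1+qc^2}},\qquad\text{where}\quad c=\frac{\beta^2-\gamma}{\beta(\beta+\gamma)}.
\end{align*}
\item[(ii)] Let $\beta=\infty$. Then $s_+\to\infty$ in probability and $|s_-|/s_+\le\sqrt{2/3}+o_\PP(1)$.
\end{enumerate}
\end{Theorem}

For $q=0$ the limit is the odd function $\beta+\gamma/\beta$, so that bipolar and girdle distributions are treated alike. Together with \eqref{rule}, the theorem yields our main result.

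\begin{Theorem}\label{theorem_sign}
Suppose Assumption \ref{assumption} holds with $|\beta|>\sqrt\gamma$.
\begin{enumerate}
\item[(i)] If $q\ge0$, then $\PP(\sgn\kST=\sgn\kappa)\to1$.
\item[(ii)] If $q<0$, there is an $\eta=\eta(\gamma,q)>0$ such that $\PP(\sgn\kST=-\sgn\kappa)\to1$ whenever $|\beta|<\sqrt\gamma+\eta$.
\item[(iii)] If $q=-1$, then with probability tending to one $\kST$ has the wrong sign when $|\beta-2|<\sqrt{8+\gamma}$, and the correct sign when $|\beta-2|>\sqrt{8+\gamma}$.
\end{enumerate}
\end{Theorem}

By passing to subsequences, the convergence in (i) is uniform over all $\kappa$ with $|\beta_n|\ge\sqrt\gamma+\eta$ and all $\mu$ with $q_n\ge0$, for each fixed $\eta>0$. Theorem \ref{theorem_lower} shows that no procedure achieves this with a smaller constant than $\sqrt\gamma$.

\begin{Remark}
For the estimator of \cite{fgs} we have $q_n=\sum_{j<d}\mu_j^4-\mu_d^4$. It therefore attains the threshold whenever $\mu_d\to0$, and in particular for the axis $\mu\propto(1,\ldots,1)$ used in the simulations there. If $\mu$ is the last coordinate vector, however, it has the wrong sign throughout $\sqrt\gamma<\beta<2+\sqrt{8+\gamma}$, and this interval does not shrink as $\gamma\to0$. The equation for $x_d^2$ is a linear combination of the others, but deleting it changes the residual. For $\mathrm{vech}(xx^\top)$ and $\mathrm{vec}(xx^\top)$ one always has $q_n\ge0$, and the threshold is attained for every axis. We recommend $\mathrm{vec}(xx^\top)$, which also makes $\kST$ invariant under rotations of the data.
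\end{Remark}

\begin{Remark}
Let $q=0$, $-1<\beta<\infty$ and $|\beta|>\sqrt\gamma$. The proof of Theorem \ref{theorem_limits} gives $\kST/\kappa\to(\beta^2+\gamma)/(\beta^2+\beta\gamma)$ in probability. This bias can be removed explicitly. If $s$ is the score $s_\bullet$ of the selected candidate, set
\begin{align*}
\tilde\beta_n=\tfrac12\Big(s+\sgn(s)\sqrt{(s^2-4\gamma_n)_+}\Big),\qquad\tilde\kappa_n=\frac{d\tilde\beta_n}{2(1+\tilde\beta_n)}.
\end{align*}
Since $s\to\beta+\gamma/\beta$, we obtain $\tilde\kappa_n/\kappa\to1$ in probability.
\end{Remark}

\section{Maximum likelihood estimator}\label{section_ml}

We now compare with the MLE $\kML$ over the full parameter space. Let $\psi(x)=x-1-\log x$. Since
\begin{align}\label{asymmetry}
\psi\big((1-\sqrt\gamma)^2\big)-\psi\big((1+\sqrt\gamma)^2\big)=2\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}-4\sqrt\gamma>0,
\end{align}
there is a unique solution $\beta^{\mathrm{ML}}(\gamma)\in(\sqrt\gamma,\infty)$ of
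\begin{align}\label{betaML}
\psi(1+\gamma+\beta+\gamma/\beta)=\psi\big((1-\sqrt\gamma)^2\big).
\end{align}

\begin{Theorem}\label{theorem_ml}
Let $\gamma_n\to\gamma\in(0,1)$ and $\beta_n\to\beta\in(-1,\infty)$. Then $\PP(\kML<0)\to1$ if $\beta<\beta^{\mathrm{ML}}(\gamma)$, and $\PP(\kML>0)\to1$ if $\beta>\beta^{\mathrm{ML}}(\gamma)$.
\end{Theorem}

The MLE is thus correct for every girdle, but it also reports a girdle for uniform data and for all bipolar distributions with $\beta<\beta^{\mathrm{ML}}(\gamma)$. For $\sqrt\gamma<\beta<\beta^{\mathrm{ML}}(\gamma)$ and $q\ge0$, the Stein estimator selects an axis whose squared inner product with $\mu$ tends to $c>0$, while the MLE selects an axis that is asymptotically orthogonal to $\mu$; see \eqref{overlap}. Table \ref{table} lists the two thresholds. As $\gamma\to1$ the right-hand side of \eqref{betaML} diverges, and the interval between them grows to $1/4<\kappa/d<1/2$.

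\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Threshold for $\beta$} & \multicolumn{2}{c}{Threshold for $\kappa/d$}\\
$\gamma$ & Stein & ML & Stein & ML\\ \hline
$0.1$ & $0.32$ & $0.55$ & $0.120$ & $0.178$\\
$0.2$ & $0.45$ & $0.93$ & $0.155$ & $0.240$\\
$0.5$ & $0.71$ & $2.17$ & $0.207$ & $0.342$\\
$0.8$ & $0.89$ & $4.37$ & $0.236$ & $0.407$\\ \hline
\end{tabular}
\caption{\label{table} Limiting concentration above which a bipolar distribution is recognised as bipolar, for $q\ge0$. The entries are computed from $\sqrt\gamma$ and \eqref{betaML}.}
\end{table}

\section{Critical and subcritical concentration}\label{section_weak}

For $|\beta|\le\sqrt\gamma$, Theorem \ref{theorem_limits} gives $s_++s_-\to0$ and leaves the sign undecided. The next theorem resolves this tie. When we say that the axis is \emph{uniformly random}, we mean that $\mu$ is drawn once from the uniform distribution and the sample is then drawn from $W(\mu,\kappa)$.

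\begin{Theorem}\label{theorem_fine}
Let $\gamma_n\to\gamma\in(0,1)$ and $\beta_n\to\beta\in(-1,\infty)$. Suppose that $\omega=0$, or that $\omega$ is arbitrary and the axis is uniformly random. Then
\begin{align}\label{expansion}
s_\pm=\ell_\pm-1-\gamma_n+o_\PP(n^{-2/3}).
\end{align}
Moreover, the following holds for every fixed $\eta>0$.
\begin{enumerate}
\item[(i)] If $|\beta_n|\ge\sqrt{\gamma_n}+n^{-1/3+\eta}$, then $\PP(\sgn\kST=\sgn\kappa)\to1$.
\item[(ii)] If $|\beta_n|\le\sqrt{\gamma_n}-n^{-1/3+\eta}$, then
\begin{align*}
\PP(\kST>0)\longrightarrow\PP\Big((1+\sqrt\gamma)^{4/3}\zeta_+>(1-\sqrt\gamma)^{4/3}\zeta_-\Big)\in(0,1),
\end{align*}
where $\zeta_+$ and $\zeta_-$ are independent and have the real Tracy-Widom distribution.
\end{enumerate}
\end{Theorem}

Part (ii) includes the estimator of \cite{fgs} applied to uniform data. Its limit does not depend on $\beta$, so that below the threshold the sign of $\kST$ asymptotically carries no information. Other procedures may do better than guessing in this range, but none is consistent.

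\begin{Theorem}\label{theorem_lower}
Let $\gamma_n\to\gamma\in(0,1)$. Let $\kappa'<0<\kappa''$ be two sequences of concentrations for which the limits of $\beta_n$ lie in $(-\sqrt\gamma,\sqrt\gamma)$, and let $\PP'$, $\PP''$ be the corresponding laws of the sample with a uniformly random axis. Then every sequence of statistics $\hat\sigma_n$ with values in $\{-1,1\}$ satisfies
\begin{align*}
\liminf_{n\to\infty}\big(\PP'(\hat\sigma_n=1)+\PP''(\hat\sigma_n=-1)\big)>0.
\end{align*}
\end{Theorem}

This is the counterpart for the sign of the Gaussian detection bounds in \cite{omh,pwbm}. We include a proof because we need contiguity in both directions and for both signs.

\appendix
\section{Proofs}\label{appendix}

Limits of random variables are in probability unless stated otherwise, and ``with high probability'' means with probability tending to one. The letter $C$ denotes constants that do not depend on $n$. Let $G_0$ be an $n\times d$ matrix of independent standard normal variables, and put
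\begin{align*}
\Sigma=I_d+\beta_n\mu\mu^\top,\qquad G=G_0\Sigma^{1/2},\qquad W=n^{-1}G^\top G.
\end{align*}
The rows of $G$ are denoted by $g_i^\top$ and the extreme eigenvalues of $W$ by $\lambda_\pm$.

\begin{Lemma}\label{lemma_gauss}
If $\gamma_n\to\gamma\in(0,1)$ and $\beta_n$ is bounded, then the total variation distance between the laws of $(X_i)_{i\le n}$ and $(g_i/\|g_i\|)_{i\le n}$ tends to zero, uniformly in $\mu$.
\end{Lemma}

\begin{proof}
Put $b=\beta_n/(1+\beta_n)=2\kappa/d$ and $t=\mu^\top x$. The density of $g_1/\|g_1\|$ is proportional to $(x^\top\Sigma^{-1}x)^{-d/2}=(1-bt^2)^{-d/2}$. The Watson density relative to it is therefore proportional to $e^{-\rho}$, where
\begin{align*}
\rho=-\tfrac d2\big(bt^2+\log(1-bt^2)\big)\ge0.
\end{align*}
Write $g_1=\Sigma^{1/2}z$. At $x=g_1/\|g_1\|$ we have $1-bt^2=(1+\beta_ny)^{-1}$, where $y=(\mu^\top z)^2/\|z\|^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution. Using $\log(1+x)\le x$ and $\beta_n>-1$, we get $\rho\le\frac d2\beta_n^2y^2/(1-y)$, and so $\E[\rho^2]=O(d^{-2})$. The Hellinger affinity $h$ of the two laws of one observation satisfies
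\begin{align*}
1-h^2=\frac{\mathrm{Var}[e^{-\rho/2}]}{\E[e^{-\rho}]}\le\frac{\E[\rho^2]}{4\E[e^{-\rho}]}=O(d^{-2}).
\end{align*}
The affinity $h^n$ of the two samples thus tends to one.
\end{proof}

When $\beta<\infty$ we may and do assume that $X_i=g_i/\|g_i\|$. Then $\sqrt d\,\mathbf X=DG$ with $D=\diag(\sqrt d/\|g_i\|)$. Chi-square tail bounds give $\|D-I_n\|\to0$, and $\|G\|=O_\PP(\sqrt n)$. Hence
\begin{align}\label{close}
\|M-W\|\to0,\qquad\big\|\tfrac dn\mathbf X\mathbf X^\top-\tfrac1nGG^\top\big\|\to0.
\end{align}
The law of $G$ is invariant under orthogonal transformations on the left, so that
\begin{align}\label{svd}
G=\sqrt n\,V\Lambda^{1/2}O^\top,
\end{align}
where $W=O\Lambda O^\top$, $\Lambda=\diag(\lambda_1\ge\cdots\ge\lambda_d)$, and $V$ consists of the first $d$ columns of an $n\times n$ Haar orthogonal matrix independent of $(\Lambda,O)$.

For a fixed spike $\beta>-1$, it is proved in \cite{baiksilverstein} that $\lambda_\pm\to L_\pm(\beta)$, where
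\begin{align*}
L_\pm(\beta)=\begin{cases}1+\gamma+\beta+\gamma/\beta&\text{if }\pm\beta>\sqrt\gamma,\\ 1+\gamma\pm2\sqrt\gamma&\text{otherwise.}\end{cases}
\end{align*}
Since $G=G_0\Sigma^{1/2}$ and $\|G_0\|=O_\PP(\sqrt n)$, this extends by continuity to $\beta_n\to\beta\in[-1,\infty)$. By \eqref{close}, also $\ell_\pm\to L_\pm(\beta)$.

\begin{proof}[Proof of Theorem \ref{theorem_limits}(i)]
Fix $\bullet$ and drop it from $u,v,T,H,\ell$. Set $c_\bullet=c$ if $\bullet\beta>\sqrt\gamma$, and $c_\bullet=0$ otherwise.

\emph{The vector $u$.} We first verify that the familiar overlap formula of the spiked model \cite{paul} holds here:
\begin{align}\label{overlap}
(\mu^\top u)^2\to c_\bullet.
\end{align}
Let $\beta>-1$, $|\tau|<1$ and $R=(I_d+\tau\mu\mu^\top)^{-1/2}$. The extreme eigenvalues of $RMR$ tend to $L_\pm(\beta_\tau)$, where $1+\beta_\tau=(1+\beta)/(1+\tau)$. Its Rayleigh quotient at $R^{-1}u$ is $\ell/(1+\tau(\mu^\top u)^2)$. For $\bullet=+$ this gives
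\begin{align*}
1+\tau(\mu^\top u)^2\ge L_\bullet(\beta)/L_\bullet(\beta_\tau)+o_\PP(1),
\end{align*}
and for $\bullet=-$ it gives the reverse inequality. The function $L_\bullet$ is positive and continuously differentiable. Letting $\tau\to0$ from both sides yields $(\mu^\top u)^2\to(1+\beta)L_\bullet'(\beta)/L_\bullet(\beta)=c_\bullet$.

If $\beta=-1$, then $\mu^\top M\mu\to0$. By interlacing with the compression to $\mu^\perp$, the second smallest eigenvalue of $M$ is at least $(1-\sqrt\gamma)^2+o_\PP(1)$. Thus $(\mu^\top u_-)^2\to1$ and $\mu^\top u_+\to0$, which is again \eqref{overlap}.

The law of the sample is invariant under orthogonal maps fixing $\mu$. Up to sign, the component of $u$ in $\mu^\perp$ therefore has a uniform direction, and
\begin{align}\label{udeloc}
\|u-(\mu^\top u)\mu\|_\infty\to0.
\end{align}
It follows that $\sum_j(u_j^2-c_\bullet\mu_j^2)^2\to0$.

\emph{The vector $v$.} We have $\frac dn\mathbf X\mathbf X^\top v=\ell v$. The unit vector $Gu/\|Gu\|$ is within $o_\PP(1)$ of $v$, and by \eqref{svd} it equals $Vz$ for a unit vector $z$. Hence \eqref{close} gives $\|(\Lambda-\lambda_\bullet I_d)z\|\to0$.

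Fix a small $\eta>0$ and let $K$ consist of the first $\lfloor\eta d\rfloor$ indices if $\bullet=+$, and of the last $\lfloor\eta d\rfloor$ indices if $\bullet=-$. By the Marchenko-Pastur law, $\min_{k\notin K}|\lambda_k-\lambda_\bullet|$ is bounded away from zero with high probability. So $\sum_{k\notin K}z_k^2\to0$. Each $\sum_{k\in K}V_{ik}^2$ is a beta variable with mean at most $\eta$, and exceeds $2\eta$ with exponentially small probability. By the Cauchy-Schwarz inequality, $\|v\|_\infty\le\sqrt{2\eta}+o_\PP(1)$. Therefore $\|v\|_\infty\to0$, and
\begin{align}\label{Tsmall}
\|T\|_F^2\le\|T\|\le\|v\|_\infty^2\,\ell_+/\gamma_n\to0.
\end{align}

\emph{The score.} We have
\begin{align*}
X_i^\top WX_i=\frac{\|g_i\|^2}{n}+\frac1n\sum_{j\ne i}(X_i^\top g_j)^2.
\end{align*}
Given $g_i$, the sum is distributed as $(1+\beta_n(\mu^\top X_i)^2)\chi^2_{n-1}$, and $\max_i|\mu^\top X_i|\to0$. Chi-square tail bounds and \eqref{close} give $\max_i|X_i^\top MX_i-1-\gamma|\to0$. Since $\tr H=0$,
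\begin{align}\label{numerator}
\tr\big(H(M-I_d)\big)=\ell-\sum_{i=1}^nv_i^2X_i^\top MX_i\longrightarrow L_\bullet(\beta)-1-\gamma.
\end{align}
In the same way, $\max_j|M_{jj}-1-\beta\mu_j^2|\to0$. As $\sum_j|H_{jj}|\le2$, we obtain from \eqref{udeloc} and \eqref{Tsmall} that
\begin{align*}
\sum_j\omega_jH_{jj}(M_{jj}-1)\to q\beta c_\bullet,\qquad[H,H]\to1+qc_\bullet^2.
\end{align*}
The last limit is positive: for $|\beta|>\sqrt\gamma$ we have $c>0$ and $1-c=\gamma(1+\beta)/(\beta(\beta+\gamma))$, which is positive unless $\beta=-1$, and in that case $q>-1$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_limits}(ii)]
Here we work with the Watson sample itself. Write $X_i=t_i\mu+\sqrt{r_i}Z_i$, where $r_i=1-t_i^2$ and $Z_i$ is uniform on the unit sphere of $\mu^\perp$. Put $a=d\,\E[t_1^2]$, which is increasing in $\kappa$. For constant $\beta_n=\beta_0$, Lemma \ref{lemma_gauss} shows that $dt_1^2$ converges in law to $(1+\beta_0)\chi_1^2$. Fatou's lemma and monotonicity now give $a\to\infty$ when $\beta=\infty$. Since $\mathrm{Var}[t_1^2]\le a/d$, Chebyshev's inequality gives $\mu^\top M\mu/a\to1$.

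Let $k=(d-3)/2$ and $r_0=\min(1,k/\kappa)$. We claim that, with high probability,
\begin{align}\label{radii}
r_0/2\le r_i\le2r_0\quad\text{for all }i.
\end{align}
With $x=r/r_0$, the density of $r_1$ on $(0,1)$ is proportional to $x^ke^{\kappa r_0(1-x)}(1-r)^{-1/2}$. The integral of this function over $(0,r_0)$ is at least $r_0/(k+1)$. Moreover $x^ke^{\kappa r_0(1-x)}\le e^{-k\psi(x)}$, because $\kappa r_0\le k$ with equality if $r_0<1$. The integral over $x\notin[1/2,2]$ is therefore at most
\begin{align*}
e^{-(k-1)\psi(1/2)}\int_0^1xe^{1-x}(1-r)^{-1/2}\,dr\le Cr_0e^{-(k-1)\psi(1/2)},
\end{align*}
and a union bound proves \eqref{radii}.

Let $P=I_d-\mu\mu^\top$. By \eqref{radii} and the uniform case in dimension $d-1$, we have $\|PMP\|=O_\PP(r_0)$. Since $M$ is positive semidefinite, it follows that
\begin{align}\label{rankone}
\|a^{-1}(M-I_d)-\mu\mu^\top\|\to0,\qquad\ell_+/a\to1.
\end{align}
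Put $\rho=\|PMP\|/\ell_+=o_\PP(r_0)$. Then $\|Pu_+\|^2\le\rho$, because $M\succeq\ell_+u_+u_+^\top$, and the second largest eigenvalue of $M$ is at most $\rho\ell_+$.

For $u=u_\bullet$ let $Q=I_d-uu^\top$ and decompose
\begin{align*}
H_\bullet=B-N,\qquad B=\delta uu^\top-ub^\top-bu^\top,\qquad N=QT_\bullet Q,\quad b=QT_\bullet u,\quad\delta=\tr N.
\end{align*}
With $h=\delta+\|b\|$, which is almost surely positive, we have $\|H_\bullet\|_*\le2h$. Since $|[A,A']|\le2\|A\|_*\|A'\|$, \eqref{rankone} gives
\begin{align}\label{reduce}
a^{-1}[H_\bullet,M-I_d]=[H_\bullet,\mu\mu^\top]+o_\PP(h).
\end{align}

Take first $\bullet=+$. As $\|P-Q\|=\|Pu_+\|$, \eqref{radii} shows that $\delta\ge\min_i\|QX_i\|^2\ge r_0/4$ with high probability. Since $v_{+,i}^2\le d/(n\ell_+)$, the matrix $M/\ell_+-T_+$ is positive semidefinite. Relative to $u$ and $u^\perp$, its blocks are $\delta$, $-b$ and $QMQ/\ell_+-N$. Hence $\|N\|\le\rho$, $\|N\|_F^2\le\rho\delta$ and $\|b\|^2\le\rho\delta$. As $\rho=o_\PP(\delta)$, we get $h/\delta\to1$ and $\|H_+/\delta-\mu\mu^\top\|_F\to0$. With $[\mu\mu^\top,\mu\mu^\top]=1+q_n$ and \eqref{reduce}, this yields $s_+/a\to\sqrt{1+q}>0$.

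Now take $\bullet=-$. Then $\mu^\top u\to0$, since $u\perp u_+$. The invariance argument for \eqref{udeloc} still applies, so $\|u\|_\infty\to0$. Consequently $\mu^\top B\mu$ and the Euclidean norm of the diagonal of $B$ are $o_\PP(h)$. Since $\tr(BN)=0$ and $\|N\|_F\le\delta$,
\begin{align*}
[H_-,H_-]=\delta^2+2\|b\|^2+[N,N]+o_\PP(h^2),\qquad[H_-,\mu\mu^\top]=-[N,\mu\mu^\top]+o_\PP(h).
\end{align*}
Here $\delta^2+2\|b\|^2\ge h^2/2$ and $[N,N]\le2\delta^2$, so that $[N,N]/[H_-,H_-]\le2/3+o_\PP(1)$. By \eqref{reduce} and the Cauchy-Schwarz inequality, $|s_-|/a\le\sqrt{2(1+q)/3}+o_\PP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_sign}]
For $\beta=\infty$, use Theorem \ref{theorem_limits}(ii) and \eqref{rule}. Let $\beta<\infty$. Since $|qc|\le1$, the limit $s(\beta,q)$ has the sign of $\beta$, and both candidates are eligible with high probability. By \eqref{rule}, the selected sign is correct with high probability if $s(\beta,q)^2>4\gamma$, and wrong with high probability if $s(\beta,q)^2<4\gamma$. Using $\beta-\gamma/\beta=c(\beta+\gamma)$, we compute
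\begin{align*}
(1+qc^2)\big(s(\beta,q)^2-4\gamma\big)=c^2(\beta+\gamma)^2+q^2\beta^2c^2+2qc(\beta^2+\gamma-2\gamma c).
\end{align*}
For $q\ge0$ this is positive, because $0<c\le1$ and $\beta^2>\gamma$. This proves (i). As $|\beta|\downarrow\sqrt\gamma$ we have $c\to0$, and the right-hand side divided by $c$ tends to $4\gamma q$. This proves (ii). For $q=-1$, substituting $c$ gives
\begin{align*}
s(\beta,-1)^2=\frac{\gamma(\beta^2+2\beta+\gamma)^2}{(1+\beta)(2\beta^2+\beta\gamma-\gamma)}
=4\gamma+\frac{\gamma(\beta^2-\gamma)\big((\beta-2)^2-8-\gamma\big)}{(1+\beta)(2\beta^2+\beta\gamma-\gamma)}.
\end{align*}
The denominator equals $(1+\beta)(1+c)\beta(\beta+\gamma)>0$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_ml}]
Let $y\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$ and $\phi_d(t)=\log\E[e^{tdy}]$. Relative to the uniform distribution, the average log-likelihood at the parameter $(u,td)$ is $t\,u^\top Mu-\phi_d(t)$. Put $\phi_d^*(x)=\sup_t(tx-\phi_d(t))$. Since $\ell_-<1<\ell_+$ and $\phi_d'(0)=1$, the maximum over positive concentrations is $\phi_d^*(\ell_+)$ and the maximum over negative concentrations is $\phi_d^*(\ell_-)$.

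As $d\to\infty$, each moment of $dy$ increases to the corresponding moment of $\chi_1^2$. Hence $\phi_d(t)\to-\frac12\log(1-2t)$ for $t<1/2$, by monotone convergence if $t\ge0$ and by weak convergence if $t<0$. By convexity, the convergence is locally uniform. For $x>0$, the strictly concave function $tx+\frac12\log(1-2t)$ has its maximum $\psi(x)/2$ at the interior point $t=(1-1/x)/2$. Concavity then gives $\phi_d^*\to\psi/2$ locally uniformly on $(0,\infty)$. Thus
\begin{align*}
2\big(\phi_d^*(\ell_+)-\phi_d^*(\ell_-)\big)\to\psi(L_+(\beta))-\psi(L_-(\beta)).
\end{align*}
For $\beta\le\sqrt\gamma$ the limit is negative, by \eqref{asymmetry} and $L_-(\beta)\le(1-\sqrt\gamma)^2$. For $\beta>\sqrt\gamma$ it is strictly increasing and vanishes at $\beta^{\mathrm{ML}}(\gamma)$.
\end{proof}

The proof of Theorem \ref{theorem_fine} needs two further lemmas. The terms $X_i^\top MX_i$ in \eqref{numerator} fluctuate on the scale $n^{-1/2}$, which is too large for \eqref{expansion}. The first lemma provides the necessary cancellation.

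\begin{Lemma}\label{lemma_haar}
Let $o_1^\top,\ldots,o_m^\top$ be the rows of an $m\times m$ Haar orthogonal matrix, $m\ge3$. Let $B$ be symmetric and $\omega\in[-1,1]^m$, and put
\begin{align*}
\varphi_i=o_i^\top Bo_i-\frac{\tr B}{m},\qquad F=\sum_{i=1}^m\omega_i\varphi_io_io_i^\top.
\end{align*}
Then $\E|\varphi_i|^p\le C_p\|B\|^pm^{-p/2}$ for $p\ge1$, and $\E[(y^\top Fz)^2]\le C\|B\|^2m^{-2}$ for all unit vectors $y,z$.
\end{Lemma}

\begin{proof}
We may assume that $\tr B=0$ and $\|B\|\le1$. The variables $\varphi_i$, $o_i^\top y$ and $o_i^\top z$ are centred $2$-Lipschitz functions of a uniform point of the sphere, so their $L^p$ norms are $O(m^{-1/2})$. The fourth moments of the uniform distribution give
\begin{align*}
\E[y^\top Fz]=\frac{2\,y^\top Bz}{m(m+2)}\sum_i\omega_i=O(m^{-1}).
\end{align*}
The Euclidean gradient of $y^\top Fz$ with respect to $o_i$ has norm at most $|\varphi_i|(|o_i^\top y|+|o_i^\top z|)+2|o_i^\top y||o_i^\top z|$. The full gradient therefore has expected squared norm $O(m^{-1})$. As $F$ is unchanged when a row changes sign, we may take the matrix to be Haar on $SO(m)$. The Poincar\'e inequality $\mathrm{Var}[f]\le Cm^{-1}\E\|\nabla f\|_F^2$ on $SO(m)$ \cite[Chapter 5]{meckes} gives $\mathrm{Var}[y^\top Fz]=O(m^{-2})$.
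\end{proof}

For complex Gaussian ensembles, asymptotic independence of the two edges is proved in \cite{bornemann,hhn} by determinantal methods. The second lemma gives a short argument for the real case.

\begin{Lemma}\label{lemma_edges}
Let $\lambda_\pm^0$ be the extreme eigenvalues of $n^{-1}G_0^\top G_0$, and let $\gamma_n\to\gamma\in(0,1)$. Then, jointly in law,
\begin{align*}
n^{2/3}\big(\lambda_\pm^0-(1\pm\sqrt{\gamma_n})^2\big)\longrightarrow\pm\gamma^{-1/6}(1\pm\sqrt\gamma)^{4/3}\zeta_\pm,
\end{align*}
with $\zeta_\pm$ as in Theorem \ref{theorem_fine}.
\end{Lemma}

\begin{proof}
The two marginal limits are proved in \cite{johnstone} and \cite{feldheimsodin}. Let $G_0=\sum_k\sigma_ka_kb_k^\top$ be the singular value decomposition, with $\sigma_1>\cdots>\sigma_d>0$. We claim that
\begin{align}\label{covariance}
\big|\mathrm{Cov}\big(f(\sigma_1),g(\sigma_d)\big)\big|\le\mathrm{Lip}(f)\,\mathrm{Lip}(g)/d
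\end{align}
if $f$ and $g$ are continuously differentiable and Lipschitz, and $f$ is convex and nondecreasing. For $0<t<1$ put $\Phi_t(A)=\E f(\|tA+\sqrt{1-t^2}\,G_0\|)$ and $p_k(t)=a_k^\top\nabla\Phi_t(G_0)b_k$. The gradient of $\sigma_d$ is $a_db_d^\top$, so the Gaussian covariance identity \cite{houdre} reads
\begin{align*}
\mathrm{Cov}\big(f(\sigma_1),g(\sigma_d)\big)=\int_0^1t^{-1}\,\E\big[g'(\sigma_d)p_d(t)\big]\,dt.
\end{align*}
The $p_k(t)$ are the partial derivatives at $(\sigma_1,\ldots,\sigma_d)$ of $x\mapsto\Phi_t(\sum_kx_ka_kb_k^\top)$. This function is convex and invariant under permutations and sign changes. Therefore $p_1(t)\ge\cdots\ge p_d(t)\ge0$. Also $\sum_kp_k(t)\le t\,\mathrm{Lip}(f)$, because $\Phi_t$ is $t\,\mathrm{Lip}(f)$-Lipschitz for the operator norm and $\|\sum_ka_kb_k^\top\|=1$. Hence $p_d(t)\le t\,\mathrm{Lip}(f)/d$, which proves \eqref{covariance}.

Every compactly supported $C^2$ function is a difference of two functions $f$ of the above kind. By \eqref{covariance}, such test functions of $n^{1/6}(\sigma_1-\sqrt n-\sqrt d)$ and of $n^{1/6}(\sigma_d-\sqrt n+\sqrt d)$ have covariance $O(n^{1/3}/d)\to0$. The two limits are thus independent, and $\lambda_+^0=\sigma_1^2/n$, $\lambda_-^0=\sigma_d^2/n$ gives the result.
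\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_fine}]
We write $\tilde O(a_n)$ for a quantity that is $O_\PP(n^\varepsilon a_n)$ for every $\varepsilon>0$. For matrices this refers to the operator norm, and for indexed quantities to the maximum over the indices. We fix $\bullet$ and drop it as before. The eigenvalues of $W$ lie in $[1/C,C]$ with high probability, and conditional moments given $\Lambda$ are taken on this event. Until Step 4 we assume that $\omega=0$.

\emph{Step 1: linearisation.} Let $V_i^\top$ be the rows of $V$, and put $\varphi_i^{(k)}=V_i^\top\Lambda^kV_i-n^{-1}\tr\Lambda^k$ for $k=1,2$. Lemma \ref{lemma_haar}, with $m=n$ and $\Lambda^k$ padded by zeros, gives $\varphi_i^{(k)}=\tilde O(n^{-1/2})$. We have $\E\tr W=\tr\Sigma$ and $\E\tr W^2=(1+n^{-1})\tr\Sigma^2+n^{-1}(\tr\Sigma)^2$, and both traces have bounded variance by the Gaussian Poincar\'e inequality. Together with \eqref{svd}, this gives
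\begin{align}\label{forms}
\frac{\|g_i\|^2}{n}=\gamma_n+\varphi_i^{(1)}+\tilde O(n^{-1}),\qquad\frac{g_i^\top Wg_i}{n}=\gamma_n(1+\gamma_n)+\varphi_i^{(2)}+\tilde O(n^{-1}).
\end{align}
Let $e_i=1-\|g_i\|^2/d$. Both $D_{ii}^2-1$ and $e_i$ equal $-\varphi_i^{(1)}/\gamma_n+\tilde O(n^{-1})$. Hence
\begin{align*}
E:=O^\top(M-W)O=E^0+\tilde O(n^{-1}),\qquad E^0=-\gamma_n^{-1}\Lambda^{1/2}V^\top\diag(\varphi_i^{(1)})V\Lambda^{1/2},
\end{align*}
and
\begin{align*}
X_i^\top(M-W)X_i=\frac{e_i\|g_i\|^2}{n}+\frac1n\sum_{j\ne i}e_j(X_i^\top g_j)^2+\tilde O(n^{-1}).
\end{align*}
Given $g_i$, the summands are i.i.d., with $L^p$ norms $O(n^{-1/2})$ and with mean
\begin{align*}
(1-d^{-1}\tr\Sigma)X_i^\top\Sigma X_i-2d^{-1}X_i^\top\Sigma^2X_i=O(n^{-1}).
\end{align*}
By the Marcinkiewicz-Zygmund inequality and a union bound, their average is $\tilde O(n^{-1})$. Since $X_i^\top WX_i$ is the ratio of the two quantities in \eqref{forms}, we conclude that
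\begin{align}\label{xi}
X_i^\top MX_i=1+\gamma_n+\xi_i+\tilde O(n^{-1}),\qquad\xi_i=\gamma_n^{-1}\varphi_i^{(2)}-(2+\gamma_n^{-1})\varphi_i^{(1)}.
\end{align}
Put $F^0=V^\top\diag(\xi_i)V$. The matrices $E^0$ and $F^0$ are $\tilde O(n^{-1/2})$. By Lemma \ref{lemma_haar}, each of their entries has conditional second moment at most $Cn^{-2}$ given $\Lambda$.

\emph{Step 2: localisation at the edge.} Let $\Delta_k=|\lambda_k-\lambda_\bullet|$, let $K=\{k:\Delta_k\le n^{-0.48}\}$, and let $R$ be the complement of $K$. By eigenvalue rigidity \cite[Theorem 2.10]{bekyy}, with high probability every eigenvalue of $n^{-1}G_0^\top G_0$ is within $n^{-0.6}$ of the corresponding quantile of the Marchenko-Pastur law with ratio $\gamma_n$. This law has mass $O(x^{3/2})$ within distance $x$ of either edge. Since $GG^\top-G_0G_0^\top$ has rank at most one, the two spectra interlace. In particular $\lambda_\bullet$ lies beyond its edge or within $2n^{-0.6}$ of it, and with high probability
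\begin{align*}
\#\{k:\Delta_k\le x\}\le Cnx^{3/2}\quad\text{for all }x\ge n^{-0.48}.
\end{align*}
Thus $|K|\le Cn^{0.28}$ and, by dyadic summation, $\sum_{k\in R}\Delta_k^{-2}\le Cn^{1.24}$. The sets $K$ and $R$ depend only on $\Lambda$. The entrywise bounds of Step 1 and Markov's inequality therefore give, for the indicated blocks,
\begin{align}\label{blocks}
\|E^0_{KK}\|_F+\|F^0_{KK}\|_F=O_\PP(n^{-0.72}),\qquad\|(\lambda_\bullet I-\Lambda_{RR})^{-1}E^0_{RK}\|_F=O_\PP(n^{-0.24}).
\end{align}
The unit vector $y=O^\top u$ satisfies $(\Lambda+E)y=\ell y$, and so
\begin{align*}
y_R=(\lambda_\bullet I-\Lambda_{RR})^{-1}\Big(E_{RK}y_K+\big(E_{RR}+(\lambda_\bullet-\ell)I\big)y_R\Big).
\end{align*}
The inverse has norm at most $n^{0.48}$, while $|\ell-\lambda_\bullet|\le\|E\|=\tilde O(n^{-1/2})$. Hence
\begin{align*}
\|y_R\|\le O_\PP(n^{-0.24})+\tilde O(n^{-0.52})+o_\PP(1)\|y_R\|,
\end{align*}
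that is, $\|y_R\|=O_\PP(n^{-0.24})$. It follows that $|y^\top Ey|\le\|E_{KK}\|+3\|E\|\|y_R\|=O_\PP(n^{-0.72})$. By the variational principle, $E_{11}\le\ell-\lambda_+\le y^\top Ey$ if $\bullet=+$, and $y^\top Ey\le\ell-\lambda_-\le E_{dd}$ if $\bullet=-$. Therefore
\begin{align}\label{stick}
\ell=\lambda_\bullet+O_\PP(n^{-0.72}).
\end{align}

\emph{Step 3: the score.} Put $z=\Lambda^{1/2}y/\|\Lambda^{1/2}y\|$. Then $\|z_R\|=O_\PP(n^{-0.24})$. As $v=DVz/\|DVz\|$, we also have $\|v-Vz\|=\tilde O(n^{-1/2})$. By \eqref{blocks},
\begin{align*}
\Big|\sum_iv_i^2\xi_i\Big|\le|z^\top F^0z|+\tilde O(n^{-1})\le\|F^0_{KK}\|+3\|F^0\|\|z_R\|+\tilde O(n^{-1})=O_\PP(n^{-0.72}).
\end{align*}
The identity in \eqref{numerator} and \eqref{xi} now give $\tr(H(M-I_d))=\ell-1-\gamma_n+O_\PP(n^{-0.72})$.

For the denominator, note that $\|H\|_F^2=1-2u^\top Tu+\|T\|_F^2$, where
\begin{align*}
u^\top Tu=\frac{\ell}{\gamma_n}\sum_iv_i^4,\qquad\|T\|_F^2\le\sum_iv_i^4+\max_{i\ne j}(X_i^\top X_j)^2.
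\end{align*}
Gaussian and spherical tail bounds give $\max_{i\ne j}(X_i^\top X_j)^2=\tilde O(n^{-1})$ and $\max_{i,k}V_{ik}^2=\tilde O(n^{-1})$. Let $V_K$ consist of the columns of $V$ with index in $K$. The vector $v'=V_Kz_K$ satisfies $\|v-v'\|=O_\PP(n^{-0.24})$ and
\begin{align*}
\sum_i(v_i')^4\le\|v'\|_\infty^2\le|K|\max_{i,k}V_{ik}^2=\tilde O(n^{-0.72}).
\end{align*}
Thus $\sum_iv_i^4=\tilde O(n^{-0.72})$ and $\|H\|_F^2=1+\tilde O(n^{-0.72})$. Since $0.72>2/3$, this proves \eqref{expansion} for $\omega=0$.

\emph{Step 4: general $\omega$.} If the axis is uniformly random, the law of the sample is orthogonally invariant. We may then replace $(H,M)$ by $(UHU^\top,UMU^\top)$, where $U$ is an independent $d\times d$ Haar matrix with rows $o_j^\top$. The additional term in $[H,M-I_d]$ becomes $\tr(HF)$, with $F$ as in Lemma \ref{lemma_haar} for the traceless matrix $B=M-I_d$. Expanding $H$ in its eigenvectors and using $\|H\|_*\le2$, we see that this term is $O_\PP(n^{-1})$. The additional term in $[H,H]$ is bounded in absolute value by $\sum_j(o_j^\top Ho_j)^2$, whose conditional mean is $2\|H\|_F^2/(d+2)$ because $\tr H=0$. So \eqref{expansion} holds in this case too.

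\emph{Step 5: the sign.} By \eqref{expansion} and \eqref{stick}, both candidates are eligible with high probability and
\begin{align*}
s_++s_-=\lambda_++\lambda_--2(1+\gamma_n)+o_\PP(n^{-2/3}).
\end{align*}
Let $\alpha_n=\big||\beta_n|-\sqrt{\gamma_n}\big|\ge n^{-1/3+\eta}$. In case (i), \cite[Theorem 2.3]{bkyy} states that the extreme eigenvalue of $W$ on the side of $\beta_n$ is $1+\gamma_n+\beta_n+\gamma_n/\beta_n+\tilde O(\alpha_n^{1/2}n^{-1/2})$, and that the other one is within $\tilde O(n^{-2/3})$ of its edge. Therefore
\begin{align*}
s_++s_-=\alpha_n^2/\beta_n+\tilde O\big(\alpha_n^{1/2}n^{-1/2}+n^{-2/3}\big).
\end{align*}
The first term dominates, and \eqref{rule} gives (i). In case (ii), \cite[Theorem 2.7]{bkyy} states that $\lambda_\pm-\lambda_\pm^0=\tilde O((n\alpha_n)^{-1})$, which is $o_\PP(n^{-2/3})$. By Lemma \ref{lemma_edges},
\begin{align*}
\gamma^{1/6}n^{2/3}(s_++s_-)\longrightarrow(1+\sqrt\gamma)^{4/3}\zeta_+-(1-\sqrt\gamma)^{4/3}\zeta_-
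\end{align*}
in law. The limit has a continuous distribution with support $\mathbb{R}$, and (ii) follows from \eqref{rule}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_lower}]
It suffices to show that $\PP'$ and $\PP''$ are mutually contiguous. Indeed, if $\PP'(\hat\sigma_n=1)\to0$ along a subsequence, then $\PP''(\hat\sigma_n=-1)\to1$ along it. By Lemma \ref{lemma_gauss}, it is enough to prove that for $|\beta|<\sqrt\gamma$ the law of $G$ with a uniformly random axis and the law of $G_0$ are mutually contiguous. We combine the second moment computation of \cite{pwbm} with a concentration argument that Talagrand used for spin glasses \cite[Section 2.2]{talagrand}.

With $b=\beta_n/(1+\beta_n)$, the likelihood ratio at a matrix $A$ is $\mathcal L(A)=\E_\mu[\mathcal L_\mu(A)]$, where
\begin{align*}
\mathcal L_\mu(A)=(1+\beta_n)^{-n/2}\exp\big(b\|A\mu\|^2/2\big).
\end{align*}
Let $\mu,\mu'$ be independent and uniform, let $\tau=\mu^\top\mu'$, and put $Z(A)=\E_{\mu,\mu'}[\tau^2\mathcal L_\mu(A)\mathcal L_{\mu'}(A)]$. For $|\beta_n|<1$, a Gaussian integral and Bernoulli's inequality give
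\begin{align*}
\E\big[\mathcal L_\mu(G_0)\mathcal L_{\mu'}(G_0)\,\big|\,\mu,\mu'\big]=(1-\beta_n^2\tau^2)^{-n/2}\le(1-\tau^2)^{-n\beta_n^2/2}.
\end{align*}
The density of $\tau$ is at most $C\sqrt d\,(1-\tau^2)^{(d-3)/2}$, and $d-3-n\beta_n^2\ge d/C$ for large $n$. Hence $\E[\mathcal L(G_0)^2]\le C$ and $\E[Z(G_0)]\le C/d$. The first bound shows that the law of $G$ is contiguous to that of $G_0$.

For the converse we show that $1/\mathcal L(G_0)$ is tight. By the Paley-Zygmund and Markov inequalities, for a large constant $C_1$ the set
\begin{align*}
\mathcal B=\big\{A:\ \mathcal L(A)\ge1/2,\ Z(A)\le C_1/d,\ \|A\|\le3\sqrt n\big\}
\end{align*}
contains $G_0$ with probability bounded away from zero. For $A\in\mathcal B$ let $\Pi=\E_\mu[\mu\mu^\top\mathcal L_\mu(A)]/\mathcal L(A)$. Then $\|\Pi\|_F^2=Z(A)/\mathcal L(A)^2\le4C_1/d$. On the event $\|G_0\|\le3\sqrt n$, which has high probability, Jensen's inequality gives
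\begin{align*}
\log\mathcal L(G_0)-\log\mathcal L(A)\ge\frac b2\tr\big(\Pi(G_0^\top G_0-A^\top A)\big)\ge-C\|G_0-A\|_F.
\end{align*}
By Gaussian concentration, the Frobenius distance from $G_0$ to $\mathcal B$ is tight. Therefore $1/\mathcal L(G_0)$ is tight, and the law of $G_0$ is contiguous to that of $G$.
\end{proof}

\end{document}
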